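# Learning the Balance in Priority Queuing Theory: Exact Waiting Time Exponents under Robbins–Monro Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priority queuing models give power law waiting times for the lowest priority task when the load is critical, but they take the load as given. We study an individual who does not know her load. In time slot $n$, she corrects her effort in proportion to the excess work of that slot divided by $n$. We assume a stabilizing response, possibly nonlinear, and workload fluctuations with moments of all orders. One number $a>0$, the strength of the feedback, then fixes the tail of the completion time $\mathcal T$ of the lowest priority task. We prove that $\Pr\{n<\mathcal T<\infty\}=(C+o(1))n^{-\alpha}$, with $\alpha=a-1/2$ for $a>1/2$ and $\alpha=1-2a$ for $a<1/2$. At $a=1/2$ the power is replaced by $(\log n)^{-1/2}$. Under a mild support condition, $C>0$ for every individual who starts overloaded or who procrastinates. Every exponent $\alpha>0$ thus occurs without any tuning of the load. Under further regularity conditions, a population whose feedback strengths are spread across $1/2$ has the logarithmically binned density $1/(t\log^{5/2}t)$.

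## I. Introduction

The delays with which people answer messages or update software are often described by a density $1/t^{1+\alpha}$. Early measurements suggested two classes, with densities $1/t$ and $1/t^{3/2}$ [1,2]. The second is that of a priority queue at or above critical load [3]. Later data fit neither class. For instance, the fractions of users who keep various outdated browsers decay with exponents $\alpha$ close to $0.3$, $0.5$ and $0.9$ [4].

Saichev and Sornette [5] considered a target task of lowest priority, whose waiting time is a first-passage time of the backlog. The drift $\beta$ of the backlog is their "time deficit". The tail is exponential for $\beta<0$, has a plateau for $\beta>0$, and is a power law with $\alpha=1/2$ only at $\beta=0$. Averaging over a population gave them exponents $\alpha>1/2$. Procrastination gave a slower crossover, with an unchanged final exponent. They conjectured that individuals steer themselves towards $\beta=0$, and suggested that such control could change the exponent. Maillart et al. [4] supported the steering by a utility argument. In both works, however, $\beta$ is frozen when the waiting time distribution is calculated.

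This leaves open what the steering itself does to waiting times. Its effect cannot be neglected. After $n$ observations the load is known only to precision $n^{-1/2}$, and over the next $n$ slots an error of that size moves the backlog as much as the noise does. The error is also correlated with the whole past of the backlog, which is therefore not a Markov process.

We solve this problem for the standard rule for finding a balance point from noisy observations, that of Robbins and Monro [6]. The exponent is an explicit function of the feedback strength. Within the class defined below, it does not otherwise depend on the workload distribution, on the nonlinearity of the response, or on procrastination.

Other known ways of changing the exponent put power laws into the arrivals [7] or make priorities depend on time [8]. Vazquez [9] studies coupled agents who adapt priorities, and finds numerically that heavy tails survive only near a transition. Insurance premiums adapted to past claims lead to related processes, for which large deviation estimates of ruin probabilities are known [10]. The closest exact result is Bertoin's tail $n^{2p-3/2}$ for the return time of the diffusive elephant random walk with memory parameter $p$ [11]. That walk is a time-inhomogeneous Markov chain with a built-in center. Its scaling limit appears below, with $a=2-2p$, after averaging over one particular population.

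The proof borrows two ideas. One is the innovation identity for Brownian motion with an unknown drift, in the form studied by Jeulin and Yor [12]. The other is the transfer of first-passage asymptotics from a diffusion to a walk by coupling, developed by Denisov, Sakhanenko and Wachtel [13,14]. Their theorems do not cover the present feedback process. We carry out the transfer by a Lindeberg replacement over geometric time scales.

Section II defines the model and states the main theorem. Section III solves the diffusion approximation, first for a Gaussian population and then for one individual. Section IV shows that the approximation errors are summable, even relative to the small probability being computed. Section V identifies individuals for whom the amplitude of the power law is positive, and shows that procrastination removes a threshold in the initial state. Section VI treats a diversity of feedback strengths, and Section VII discusses the scope of the results.

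## II. Model and power law regimes

### A. Formulation in terms of a target task and an adaptive effort

Time slots are counted from the beginning of learning. The target task is presented in slot $n_0\ge1$. Let $V_n$ be the backlog of all other tasks, with $V_{n_0}>0$, and let $\theta_n\in\mathbb R$ be the effort of the individual. Let $D_{n+1}$ be the work that arrives in the next slot minus the capacity offered in it. Given the past, $D_{n+1}$ has a law $\mu_{\theta_n}$, and

$$V_{n+1}=\max(V_n+D_{n+1},0),\qquad \theta_{n+1}=\theta_n+\frac gn\,D_{n+1},\qquad g>0. \tag{1}$$

If $\theta$ is the capacity itself and $g=1$, the individual simply offers a running average of past demand.

A slot with $V_n=0$ is free. In each free slot the target task is postponed with probability $z\in[0,1)$, independently of everything else, and is completed otherwise. We denote by $\mathcal T$ the slot in which it is completed, and put $Q(n)=\Pr\{\mathcal T>n\}$ and $Q_\infty=\Pr\{\mathcal T=\infty\}$.

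The time deficit $\beta(\theta)$ is the mean of $\mu_\theta$. We label the balancing effort $\theta=0$. Rule (1) makes no use of its location. We assume the following throughout.

* **(A1)** As $\theta\to0$, $\beta(\theta)=-\gamma\theta+O(\theta^2)$ and the variance of $\mu_\theta$ is $\sigma^2+O(|\theta|)$, with $\gamma,\sigma>0$.
* **(A2)** Each centered absolute moment of $\mu_\theta$ is bounded uniformly in $\theta$.
* **(A3)** $\theta\beta(\theta)\le0$ for all $\theta$. Moreover, either $c|\theta|\le|\beta(\theta)|\le C|\theta|$ for all $\theta$, or all $\mu_\theta$ are supported in one bounded interval and $|\beta(\theta)|\ge c\min(|\theta|,1)$. Here $c,C>0$.

Lower bounds will also use a support condition.

* **(S)** For some $d>0$, the points $-d,0,d$ belong to the support of every $\mu_\theta$.

All four conditions hold for Gaussian laws with mean $-\gamma\theta$ and variance $\sigma^2$. They also hold for the queue with independent Bernoulli arrivals and services, when the service probability is a smooth function of $\theta$ with values in $(0,1)$ and positive derivative, equal to the arrival probability at $\theta=0$.

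### B. The three regimes

Define the feedback strength $a=g\gamma$, and put

$$\alpha=\begin{cases}a-\tfrac12,&a\ge\tfrac12,\\ 1-2a,&a<\tfrac12,\end{cases}\qquad\quad q_a(t)=\begin{cases}t^{-1-\alpha},&a\ne\tfrac12,\\ t^{-1}(\log t)^{-3/2},&a=\tfrac12.\end{cases}$$

**Theorem 1.** *Assume (A1)–(A3). For every $a>0$, $z\in[0,1)$ and initial state, there is $H\in[0,\infty)$ such that, for every $K>1$,*

$$\Pr\{n<\mathcal T\le Kn\}=(H+o(1))\int_n^{Kn}q_a(t)\,dt,\qquad n\to\infty. \tag{2}$$

*If $a\ge1/2$, then $Q_\infty=0$.*

Theorem 2 will show that, under (S), $H>0$ whenever $\beta(\theta_{n_0})>0$ or $z>0$, and that $Q_\infty>0$ in these cases if $a<1/2$. For such individuals, summing (2) over geometric bins gives the following regimes, with $C>0$.

| Feedback strength | Probability of never completing the task | Survival distribution |
|---|---|---|
| $a>1/2$ | $Q_\infty=0$ | $Q(n)\sim Cn^{-(a-1/2)}$ |
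| $a=1/2$ | $Q_\infty=0$ | $Q(n)\sim C(\log n)^{-1/2}$ |
| $0<a<1/2$ | $Q_\infty>0$ | $Q(n)-Q_\infty\sim Cn^{-(1-2a)}$ |

### C. Reduced variables

Divide $V$ and $D$ by $\sigma$, and $\theta$ by $g\sigma$. In the proofs we may then take $g=\sigma=1$ and $\gamma=a$. Put $\lambda=a-1/2$ and

$$x_n=\frac{V_n}{\sqrt n},\qquad \vartheta_n=\sqrt n\,\theta_n,\qquad b_n=(1-a)x_n+a\vartheta_n,\qquad y_n=(x_n,b_n). \tag{3}$$

The linearized continuous version of (1) is $dV=-a\theta\,dt+d\widetilde W$, $d\theta=dV/t$, where $\widetilde W$ is a Wiener process. In the variables (3) and the time $s=\log(t/n_0)$, it becomes the diffusion $Y=(X,B)$ given by

$$dX=-(\lambda X+B)\,ds+dW,\qquad dB=-\tfrac12B\,ds+dW. \tag{4}$$

One standard Wiener process $W$ drives both equations. The variable $U=(X-B)/a$ satisfies

$$dU=(\tfrac12U-X)\,ds. \tag{5}$$

The system is therefore controllable, and $Y_s$ has a nondegenerate Gaussian law for $s>0$. Let $\tau=\inf\{s\ge0:X_s\le0\}$, and let $P_y$ be the law of (4) started from $y=(x,b)\in\mathbb R^2$.

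We write $\langle y\rangle=1+|y|$, and $\|\cdot\|_\kappa$ for the $L^\kappa$ norm. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they are uniform for $a$ in a fixed compact subinterval of $(0,\infty)$.

## III. Solution of the diffusion approximation

### A. Exact solution for a Gaussian distribution of the time deficit

The reduced time deficit is $-a\vartheta=(1-a)x-b$. Let $\varphi$ be the standard normal density. For $x>0$, the mixture $\bar P_x=\int P_{(x,b)}\varphi(b)\,db$ thus describes a population with Gaussian deficits. Put

$$A(s)=\int_0^se^{2\lambda t}\,dt .$$

**Lemma 1.** *Under $\bar P_x$, we have $X_s=e^{-\lambda s}\big(x+w(A(s))\big)$ for a standard Wiener process $w$. In particular,*

$$\bar P_x\{\tau\in ds\}=\frac{x\,e^{2\lambda s}}{\sqrt{2\pi}\,A(s)^{3/2}}\,e^{-x^2/2A(s)}\,ds. \tag{6}$$

*On $\{\tau<\infty\}$,*

$$B_0=x-a\int_0^\tau e^{-t/2}X_t\,dt+e^{-\tau/2}\mathcal N, \tag{7}$$

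*where $\mathcal N$ is standard normal and independent of the path of $X$ up to $\tau$.*

*Proof.* Under $\bar P_x$ the process $B$ is stationary with variance one. Let $I_s=W_s-\int_0^sB_t\,dt$. By Itô's formula, $c(s)=E[B_sI_s]$ satisfies $c'=-c/2-E[B_s^2]+1=-c/2$. Hence $c\equiv0$, and $E[B_sI_t]=e^{-(s-t)/2}c(t)=0$ for $t\le s$.

These variables are jointly Gaussian, so $B_s$ is independent of the past of $I$. Thus $I$ is a martingale in its own filtration, and by Lévy's theorem it is a Wiener process. This is the identity of [12]. Since $dX=-\lambda X\,ds+dI$, the first assertion follows. Formula (6) is then the Brownian first-passage density.

Next, $d(e^{-s/2}B)=e^{-s/2}dI$, so $B_0=-\int_0^\infty e^{-t/2}dI_t$. Also $d(e^{-s/2}X)=e^{-s/2}(dI-aX\,ds)$. Splitting the integral at $\tau$ and using the strong Markov property of $I$ gives (7). ∎

The three regimes are described together by the function

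$$r(s)=e^{2\lambda s}\,(1+A(s))^{-3/2}.$$

The identities $e^{2\lambda s}=1+2\lambda A(s)$ and $A(s)=A(t)+e^{2\lambda t}A(s-t)$ give

$$r(s)\le Ce^{-\alpha s},\qquad r(s-t)\le(1+t)^{3/2}e^{\alpha t}\,r(s)\quad(0\le t\le s). \tag{8}$$

Moreover, $(\log r)'=2\lambda-\frac32(1+2\lambda A)/(1+A)$ is bounded, and

$$(\log r)'(s)\to-\alpha(a_*)\qquad\text{as } s\to\infty\text{ and } a\to a_*>0. \tag{9}$$

### B. Derivation of bounds for a single individual

Fix $\ell=\log K$. We use three types of events $E_s$, each with a scale $N_s$:

1. $E_s=\{s<\tau\le s+\ell\}$, with $N_s=r(s)$;
2. $E_s=\{\tau>s,\ X_s\le R\}$ for some $R\ge1$, with $N_s=R^2r(s)$;
3. $E_s=\{\tau>s\}$, with $N_s=1$.

Put $F_s(y)=P_y(E_s)$. For each type, the Markov property gives

$$F_s(y)=E_y\big[F_{s-t}(Y_t);\ \min\nolimits_{[0,t]}X>0\big],\qquad t\le s. \tag{10}$$

Since $(\log r)'$ is bounded, there is $C_1\ge1$ such that $N_{s-t}\le e^{C_1t}N_s$ and $1\le e^{C_1s}N_s$. We also have

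$$\bar P_x(E_s)\le C(1+x)N_s. \tag{11}$$

This is trivial for $s\le1$ and for type 3, and it follows from (6) for type 1. For type 2, a Wiener process started at $x$ and killed at zero has density at most $CxvA^{-3/2}$ at the point $v$ and time $A$. Integrating over $v\le Re^{\lambda s}$ gives (11).

**Lemma 2.** *There is $p\ge1$, depending only on the range of $a$, such that the following hold for all three types, with constants independent of $R$.*

*(a) $F_s(y)\le CN_s\langle y\rangle^p$ for all $s\ge0$.*

*(b) $P_y\{|\min_{[0,t]}X|\le\delta\}\le C\langle y\rangle\delta^{1/3}$ for $\delta>0$ and $t$ in a bounded subset of $[1,\infty)$.*

*(c) $|F_s(y)-F_s(y')|\le CN_s\langle y\rangle^p|y-y'|^{1/6}$ for $s\ge1$ and $|y-y'|\le1$.*

*(d) Let $\lambda$ be negative and bounded away from zero, and let $x\ge1$ and $|b|\le x/8$. Then $F_s(y)\le CN_se^{-cx^2}$ for type 1, and also for type 2 if $R\le\frac12xe^{|\lambda|s}$. For type 3, $1-F_s(y)\le Ce^{-cx^2}$.*

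*Proof.* (a) First let $|b|\le b_0$, for a fixed $b_0$. We may take $s\ge1$. The variable $B_1$ has bounded mean and variance $1-e^{-1}<1$. Given $B_1=b'$, the variable $X_1$ is normal, with a fixed positive variance and mean $e^{-\lambda}x+O(1+|b'|)$. The density of $Y_1$ at $(x',b')$ is therefore at most $C\varphi(b')\exp(-c(x'-e^{-\lambda}x)^2)$. By (10) and (11),

$$F_s(y)\le C\int_0^\infty e^{-c(x'-e^{-\lambda}x)^2}\,\bar P_{x'}(E_{s-1})\,dx'\le C(1+|x|)N_s .$$

For general $b$, take $\kappa=24C_1$ and $b_0^2=2\kappa$, and let $\nu$ be the first time at which $|B|\le b_0$. Up to $\nu$, the process $e^{\kappa s/4}|B_s|^\kappa$ is a supermartingale. Hence $P_y\{\nu\ge k\}\le\langle y\rangle^\kappa e^{-\kappa k/4}$. The strong Markov property gives

$$F_s(y)\le P_y\{\nu>s\}+E_y[F_{s-\nu}(Y_\nu);\nu\le s]\le CN_s\,E_y\big[(1+|X_\nu|)e^{C_1\nu}\big].$$

We have $\|\sup_{t\le k+1}|X_t|\|_2\le Ce^{k}\langle y\rangle$. Splitting according to $k\le\nu<k+1$ and applying the Cauchy–Schwarz inequality bounds the last expectation by $C\langle y\rangle^{1+\kappa/2}$. We take $p=2+\kappa/2$, which leaves one power to spare for (c).

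(b) We may take $\delta<1$. It suffices to treat the minima over $[0,\delta]$ and over $[\delta,t]$ separately.

Outside an event of probability $C\delta^{1/3}$, we have $\sup_{[0,\delta]}|Y|\le\langle y\rangle\delta^{-1/6}$. In that case $|X-x-W|\le C\langle y\rangle\delta^{5/6}$ on $[0,\delta]$. The density of $\min_{[0,\delta]}W$ is at most $\delta^{-1/2}$, which gives the bound for the first minimum.

By (4) and (5), adding to $W$ a suitable deterministic function of Cameron–Martin norm $O(\sqrt\delta)$ raises $X_s$ by $3\min(s,\delta)$. This raises the second minimum by $3\delta$, and changes its law by $O(\sqrt\delta)$ in total variation. That minimum therefore lies in $[-\delta,\delta]$ with probability $O(\sqrt\delta)$.

(c) Let $\delta=|y-y'|$. Choose the cubic polynomial $\pi$ for which $\pi(0)$ is the difference of the initial values of $U$, $\pi(0)/2-\pi'(0)=x'-x$, and $\pi(1)=\pi'(1)=0$. By (4) and (5), a deterministic drift of size $O(\delta)$ added to $W$ produces a solution $Y'$ from $y'$ whose $U$ coordinate exceeds that of $Y$ by $\pi$. Then $|Y'-Y|\le C\delta$ on $[0,1]$, and $Y_1'=Y_1$. The corresponding Cameron–Martin density is $1+O(\delta)$ in $L^2$. So (10) gives

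$$|F_s(y)-F_s(y')|\le\|F_{s-1}(Y_1)\|_2\Big(C\delta+P_y\{|\min\nolimits_{[0,1]}X|\le C\delta\}^{1/2}\Big).$$

Now apply the bounds proved in (a) and (b).

(d) Solving (4) gives

$$e^{\lambda s}X_s=x-b\int_0^se^{(\lambda-1/2)t}\,dt+Z_s\ge\tfrac34x+Z_s,$$

where $Z$ is a centered Gaussian process that does not depend on $y$. Let $\Gamma_k$ be the event $\sup_{[k,k+1]}|Z-Z_k|>c_0xe^{\lambda k/2}$, where $c_0\sum_{k\ge0}e^{\lambda k/2}=1/8$. This supremum has a Gaussian tail on the scale $e^{\lambda k}$, so $P(\Gamma_k)\le C\exp(-cx^2e^{|\lambda|k})$.

If no $\Gamma_k$ occurs, then $X_s\ge\frac58xe^{|\lambda|s}$ for all $s$. This settles type 3, and shows that $E_s\subset\bigcup_k\Gamma_k$ for the other types. For these,

$$P_y(\Gamma_k\cap E_s)\le CN_s\,e^{Ck}x^p\,P(\Gamma_k)^{1/2}.$$

When $k+1\le s$, this follows from the Markov property at time $k+1$, part (a) and the Cauchy–Schwarz inequality. When $k+1>s$, it follows from $1\le e^{C_1s}N_s$. Summing over $k$ completes the proof. ∎

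### C. Derivation of the asymptotic law for a single individual

Put $\rho(s)=\int_s^{s+\ell}r(t)\,dt$, which is comparable to $r(s)$.

**Lemma 3.** *For type 1, as $s\to\infty$ and $a\to a_*>0$, the ratio $F_s(y)/\rho(s)$ converges locally uniformly to a continuous function $h(y)$, which depends on $a_*$ but not on $\ell$. It vanishes if $x\le0$ or $b\ge x$. For each $x>0$, it is positive for some $b$.*

*Proof.* By Lemma 2, the ratios are locally bounded and equicontinuous. They vanish for $x\le0$. It therefore suffices to identify, for each $x>0$, the weak limit of the measures

$$\frac{F_s(x,b)}{\rho(s)}\,\varphi(b)\,db=\frac{\bar P_x\{B_0\in db,\ s<\tau\le s+\ell\}}{\rho(s)} .$$

In our limit, $A(s)$ tends to some $A_*\in(0,\infty]$. By (6), the total mass tends to

$$m(x)=(2\pi)^{-1/2}\,x\,(1+1/A_*)^{3/2}\,e^{-x^2/2A_*}>0 .$$

Condition on $\tau=s'\in(s,s+\ell]$. The process $x+w$ of Lemma 1 is then a three-dimensional Bessel bridge from $x$ to $0$ of duration $A(s')$ [15]. With a three-dimensional Wiener process $\mathbf w$ and a unit vector $\mathbf e$, it can be realized as

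$$\mathcal R(v)=\Big|x\mathbf e+\mathbf w(v)-\frac{v}{A(s')}\big(x\mathbf e+\mathbf w(A(s'))\big)\Big| .$$

The integral in (7) equals $\int_0^{s'}e^{-at}\mathcal R(A(t))\,dt$. For each $t$, the integrand converges in $L^1$ to a positive variable. When $A_*=\infty$, the last term in $\mathcal R$ disappears in the limit. The mean of the integrand is at most

$$e^{-at}\big(x+\sqrt{3A(t)}\big)\le(x+\sqrt{3t})\,e^{-\min(a,1/2)t}.$$

By dominated convergence, the integral tends in $L^1$ to a variable $\zeta>0$ whose law depends only on $x$ and $a_*$.

By (7), the weak limit is $m(x)$ times the law of $x-a_*\zeta$. This is a nonzero measure concentrated on $b<x$, which proves all the assertions. ∎

## IV. Derivation of the power laws for the queue

We say that a property indexed by $n$ holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-\kappa})$ for every $\kappa$. All estimates in this section are uniform in $n_0\ge1$ and in initial states with $|y_{n_0}|\le M$, for any fixed $M$.

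Let $\varepsilon_0=1/(120(p+1))$. We distinguish two cases.

* **Case I:** $\lambda\ge-\varepsilon_0/2$. Put $\varepsilon=\varepsilon_0$ and $L=3$.
* **Case II:** $\lambda<-\varepsilon_0/2$. Put $\varepsilon=\varepsilon_0/4$, so that $|\lambda|\ge2\varepsilon$. Choose an integer $L$ with $L^\varepsilon>8/a$ throughout the range of $a$.

In both cases put $\Lambda=KL^2$.

### A. Approach to the balance condition

Write $D_{k+1}=\beta(\theta_k)+\xi_{k+1}$. The $\xi_k$ are martingale differences with uniformly bounded conditional moments. By Burkholder's inequality, for every $\delta>0$ their partial sums up to time $\Lambda n$ are at most $n^{1/2+\delta}$ in modulus w.o.p.

Since $|\beta(\theta)|\le C|\theta|$, we have $\|\theta_{k+1}\|_\kappa\le(1+C/k)\|\theta_k\|_\kappa+C_\kappa/k$. It follows that

$$\|y_n\|_\kappa\le C_\kappa\,n^{C_0}, \tag{12}$$

with $C_0$ independent of $\kappa$.

**Lemma 4.** *In Case I, $|y_n|\le n^\varepsilon$ w.o.p. In Case II, both of the following implications hold w.o.p.*

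*(a) If $\mathcal T>n$, then $|b_n|\le\frac18\max(n^\varepsilon,x_n)$.*

*(b) If $\mathcal T>n$ and $x_n>n^\varepsilon$, then $\mathcal T>\Lambda n$ and $x_{Ln}>(Ln)^\varepsilon$.*

*Proof.* Let $a_k=-\beta(\theta_k)/\theta_k\in(0,C]$, with $a_k=a$ if $\theta_k=0$. Put $\omega_k=\sum_{i\ge k}\xi_{i+1}/i$ and $\psi_k=\theta_k+\omega_k$. Then

$$\psi_{k+1}=\psi_k+\frac{\beta(\theta_k)}k=\Big(1-\frac{a_k}k\Big)\psi_k+\frac{a_k}k\,\omega_k. \tag{13}$$

For a small $\delta>0$, let $m=\max(n_0,\lceil n^\delta\rceil)$. Since $\|\omega_k\|_\kappa\le C_\kappa k^{-1/2}$, w.o.p. we have $|\omega_k|\le k^{-1/2+\delta}$ for all $k\ge m$. If $m=n_0$, then $|y_m|\le M$. Otherwise, (12) gives $|y_m|\le m^{C_0+1}$ w.o.p. We work on these events, with $n$ large.

*Step 1: for some $c_1>0$, $|\theta_n|\le n^{-c_1}$ w.o.p.* The right side of (13) is a convex combination of $\psi_k$ and $\omega_k$. If $m=n_0$, this gives $|\psi_n|\le Cm^{-1/3}$, which suffices. So let $m>n_0$.

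Under the first alternative in (A3), $a_k\ge c$. The positive part of $|\psi_k|-m^{-1/3}$ then contracts by a factor $1-c/k$ at each step. At time $n$ it is at most $Cm^{C_0+1}(m/n)^c$, which is a negative power of $n$ for small $\delta$.

Under the second alternative, $|\psi_m|\le C+C\delta\log n$. While $|\psi_k|\ge2$, it decreases by at least $c/k$ at each step. For small $\delta$, it therefore falls below $2$ before time $\sqrt n$, and stays there by convexity. From then on $a_k\ge c/3$, and the same contraction applies.

*Step 2: solution of the recursion.* Keep $c_1$ fixed, and now choose $\delta$ small compared with $\varepsilon$. By Step 1, w.o.p. $|\theta_k|\le k^{-c_1}$ and $a_k=a+O(k^{-c_1})$ for all $k\ge m$. Hence $\prod_{i=k}^{l-1}(1-a_i/i)=\chi_{k,l}(k/l)^a$, with $\frac12\le\chi_{k,l}\le2$. Solving (13) gives, for $m\le k\le l$,

$$\vartheta_l=\chi_{k,l}\Big(\frac kl\Big)^{\lambda}\vartheta_k+O\Big(l^{-\lambda}\Big[k^{\lambda+\delta}+l^{\lambda+\delta}+\sum_{i=k}^li^{\lambda-1+\delta}\Big]\Big). \tag{14}$$

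In Case I, taking $k=m$ gives $|\vartheta_l|\le n^{\varepsilon/2+C\delta}$ for $m\le l\le n$. Also $V_n\le V_m+2\max_{l\le n}|\sum_{m<i\le l}D_i|$. Together these give $|y_n|\le n^{\varepsilon/2+C\delta}\le n^\varepsilon$.

*Step 3: Case II.* Here (14) becomes

$$\vartheta_l=\chi_{k,l}\,(l/k)^{|\lambda|}\,\big(\vartheta_k+O(k^\delta)\big). \tag{15}$$

Taking $l=n$ and solving for $\vartheta_k$, we find $\sum_{k=m}^n\theta_k^2\le C\vartheta_n^2+Cn^{2\delta}$.

Apart from the reflection at zero, the increment of $\sqrt k\,b_k=(1-a)V_k+ak\theta_k$ is

$$D_{k+1}+a\theta_{k+1}=\xi_{k+1}+O(\theta_k^2)+a(\theta_{k+1}-\theta_k).$$

On $\{\mathcal T>n\}$, the reflection contributes at most $n^{2\delta}$ between times $m$ and $n$ w.o.p. Indeed, w.o.p. the task is postponed at most $n^\delta$ times, and each $|D_k|$ in this range is at most $n^\delta$. Summing the increments gives $|b_n|\le Cn^\delta+C|\theta_n||\vartheta_n|$. By (3) and Step 1, on $\{\mathcal T>n\}$ we get

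$$|b_n|\le Cn^\delta+Cn^{-c_1}x_n. \tag{16}$$

This proves (a).

Suppose also that $x_n>n^\varepsilon$. Since $a<1/2$, part (a) and (3) give $\vartheta_n\le-\frac34x_n$. By (15), $\vartheta_l\le-\frac14(l/n)^{|\lambda|}x_n$ for all $l\ge n$. The deficit therefore stays positive, and $V_l\ge V_n-n^{1/2+\delta}>0$ up to time $\Lambda n$. Thus $\mathcal T>\Lambda n$. Finally, (3) and (16) at time $Ln$ give $x_{Ln}\ge\frac a8L^{2\varepsilon}x_n>(Ln)^\varepsilon$. ∎

### B. Approximation by the diffusion over one time scale

**Lemma 5.** *Start the queue at time $m$, with the target task pending and $|y_m|\le2m^\varepsilon$. Put $\eta=m^{-1/5}$. The queue can be coupled with (4), started from $y_m$, so that w.o.p. the following hold for all $t\in[m,\Lambda m]$, with $s=\log(t/m)$.*

*(a) If $\min_{[0,s]}X>\eta$, then $\mathcal T>t$.*

*(b) If $\mathcal T>t$, then $\min_{[0,s]}X\ge-\eta$ and $|y_{\lfloor t\rfloor}-Y_s|\le\eta$.*

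*Proof.* By Gronwall's inequality, w.o.p. $|\theta_k|\le Cm^{-1/2+\varepsilon}$ on $[m,\Lambda m]$.

We use the Skorokhod embedding for martingales [16, Theorem A.1]. It represents the partial sums of the $\xi_k$ as a Wiener process $\widetilde W$ evaluated at increasing random times. Each time increment has conditional mean equal to the conditional variance of the corresponding $\xi_k$. Its conditional moment of order $\kappa\ge1$ is at most $C_\kappa$ times that of $\xi_k^2$.

The conditional variances are $1+O(|\theta_k|)$. By Burkholder's inequality, w.o.p. the random times differ from the elapsed times $k-m$ by at most $Cm^{1/2+\varepsilon}$. Hence, w.o.p., the partial sums differ from $\widetilde W(k-m)$ by at most $m^{1/4+\varepsilon}$. Replacing $\beta(\theta_k)$ by $-a\theta_k$ costs only $O(m^{2\varepsilon})$ in total.

Let $V_k^\circ=V_m+\sum_{m<i\le k}D_i$ be the backlog without reflection. Summation by parts and Gronwall's inequality show that $(V^\circ,m\theta)$ differs by $O(m^{1/4+\varepsilon})$ from the corresponding solution of $dV=-a\theta\,dt+d\widetilde W$, $d\theta=dV/t$. In the variables (3), this error is $o(\eta)$.

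No slot after $m$ is free as long as $V^\circ$ stays positive, which gives (a). While the task is pending, $0\le V-V^\circ\le m^{2\varepsilon}$ w.o.p., by the bound on the reflection used in Lemma 4. This gives (b). ∎

### C. Summation over time scales and proof of Theorem 1

Let $n_j=n_0L^j$. For $n\ge n_1$, define $J$ by $n_{J+1}\le n<n_{J+2}$, and put $s=\log(n/n_0)$ and $s_j=\log(n/n_j)$. The events of the queue that correspond to our three types are

$$\{n<\mathcal T\le Kn\},\qquad\{\mathcal T>n,\ x_n\le n^\varepsilon\},\qquad\{\mathcal T>n\}.$$

Type 2 is used only for $n=n_{J+1}$, with $R=n^\varepsilon$. For any of the types, let $G_{J+1}$ be the probability of the event of the queue, and put

$$G_j=E\big[F_{s_j}(y_{n_j});\ \mathcal T>n_j\big],\qquad0\le j\le J .$$

Thus $G_j$ is computed by running the queue up to $n_j$ and the diffusion afterwards. Let $P_j=\Pr\{\mathcal T>n_j,\ x_{n_j}\le n_j^\varepsilon\}$. We claim that

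$$|G_{j+1}-G_j|\le CN_{s_j}\big(n_j^{-1/40}P_j+n_j^{-\alpha-1}\big),\qquad0\le j\le J. \tag{17}$$

By Lemma 2(a), (12) and the Cauchy–Schwarz inequality, the exceptional events of Lemmas 4 and 5 contribute at most the last term. Two contributions remain.

*Moderate backlog.* Condition on a state with $\mathcal T>n_j$, $x_{n_j}\le n_j^\varepsilon$ and $|y_{n_j}|\le2n_j^\varepsilon$. Such states have total probability at most $P_j$. Apply Lemma 5 with $m=n_j$.

For $j<J$, use (10) with $t=\log L$. The queue and the diffusion survive this period together or not at all, unless $|\min X|\le\eta$. If both survive, their end states are within $\eta$ of each other. Lemma 2(a)–(c) bounds the conditional difference by

$$CN_{s_j}\,n_j^{(p+1)\varepsilon}\,\eta^{1/6}\le CN_{s_j}\,n_j^{-1/40}.$$

For $j=J$, the two events agree unless the minimum of $X$ over $[0,s_J]$ or over $[0,s_J+\ell]$ is within $\eta$ of zero, or $X_{s_J}$ is within $\eta$ of $R$. The same bound follows from Lemma 2(b), the bounded density of $X_{s_J}$, and $N_{s_J}\ge c$.

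*Large backlog.* By Lemma 4, the only other possibility is Case II with $x_{n_j}>n_j^\varepsilon$. The queue then survives beyond $\Lambda n_j$. At both times $n_i$, $i=j,j+1$, it has $x_{n_i}>n_i^\varepsilon$ and $|b_{n_i}|\le x_{n_i}/8$.

Lemma 2(d) applies at these times when $i\le J$, because $s_i\ge\log L$ gives $R=n_i^\varepsilon e^{\varepsilon s_i}\le\frac12x_{n_i}e^{|\lambda|s_i}$. Both integrands are therefore within $CN_{s_j}\exp(-cn_j^{2\varepsilon})$ of $0$ for types 1 and 2, and of $1$ for type 3. When $j=J$, the indicator of the event of the queue takes exactly that value, by Lemma 4(b). This proves (17).

The errors in (17) are small only in proportion to $P_j$, so we next bound $P_j$. Apply (17) to type 2 with $n=n_i$, in which case $G_{J+1}=P_i$. Put $M_i=P_iL^{\alpha i}n_i^{-2\varepsilon}$. From (8) and $G_0\le CN_s$ we obtain

$$M_i\le C+C\sum_{j<i}(1+j)^{3/2}\,n_j^{2\varepsilon-1/40}\,M_j .$$

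Since $2\varepsilon\le1/120$, the coefficients are summable. By the discrete Gronwall inequality, the $M_i$ are bounded.

Insert this bound into (17) for type 1, and use (8) again. For $n\ge n_{j+1}$, the result is

$$\big|\Pr\{n<\mathcal T\le Kn\}-G_j\big|\le C\,r(s)\,n_j^{-1/80}. \tag{18}$$

For fixed $j$, Lemma 3, (9) and dominated convergence give

$$\frac{G_j}{\rho(s)}\longrightarrow H_j:=L^{\alpha j}\,E\big[h(y_{n_j});\ \mathcal T>n_j\big].$$

By (18), the upper and lower limits of $\Pr\{n<\mathcal T\le Kn\}/\rho(s)$ are both within $Cn_j^{-1/80}$ of $H_j$, for every $j$. They therefore coincide:

$$\frac{\Pr\{n<\mathcal T\le Kn\}}{\rho(s)}\longrightarrow H_\infty,\qquad|H_\infty-H_j|\le Cn_j^{-1/80}. \tag{19}$$

The $H_j$ do not depend on $K$, so neither does $H_\infty$. In each regime, $\rho(s)$ is asymptotic to $\int_n^{Kn}q_a(t)\,dt$ times a positive constant independent of $K$. This proves (2), with $H$ a positive multiple of $H_\infty$.

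Finally, sum (17) for type 3 and let $n\to\infty$. This gives

$$\big|Q_\infty-E\big[P_{y_{n_j}}\{\tau=\infty\};\ \mathcal T>n_j\big]\big|\le Cn_j^{-1/40}. \tag{20}$$

If $a\ge1/2$, then $A(\infty)=\infty$, and Lemma 1 gives $P_y\{\tau=\infty\}=0$ for almost every $y$. Since $Y_1$ has a density, this holds for every $y$. Letting $j\to\infty$ in (20) gives $Q_\infty=0$. ∎

## V. Impact of the initial state and of procrastination

The exponent in (2) depends only on $a$. Whether the amplitude is positive also depends on the initial state and on $z$. The next theorem is stated in the original units.

**Theorem 2.** *Assume (A1)–(A3).*

*(a) Suppose that (S) holds, and that $\beta(\theta_{n_0})>0$ or $z>0$. Then $H>0$. If in addition $a<1/2$, then $Q_\infty>0$.*

*(b) If $z=0$ and $gV_{n_0}\le n_0\theta_{n_0}$, then $H=0$.*

*(c) If $z=0$, $gV_{n_0}>n_0\theta_{n_0}$ and every $\mu_\theta$ has support $\mathbb R$, then the conclusions of (a) hold.*

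*Proof.* (a) First suppose that $\beta(\theta_{n_0})>0$, that is, $\theta_{n_0}<0$. Fix any $y=(x,b)$ with $x>0$, and a neighborhood of it. We show that, for every large $n_*$, the queue has positive probability of being in this neighborhood at time $n_*$ with the task pending.

Consider backlog paths with steps in $\{-d,0,d\}$ that stay at $V_{n_0}$ until time $\lceil\sqrt{n_*}\rceil$, never go below $V_{n_0}$, and end at a fixed height $x\sqrt{n_*}+O(1)$. For the lowest such path, (1) gives $\theta_{n_*}=\theta_{n_0}+O(n_*^{-1/2})$. For the highest, it gives $\theta_{n_*}=\frac d2\log n_*+O(1)$.

One can pass from the lowest path to the highest by raising one point at a time by $d$, always choosing a lowest point among those that are still below the highest path. Raising $V_k$ changes $\theta_{n_*}$ by $d/(k(k-1))=O(1/n_*)$. Some path therefore gives $\vartheta_{n_*}$ any prescribed value, up to an error $O(n_*^{-1/2})$. Thus $y_{n_*}=y+o(1)$ along a suitable path. By (S), every neighborhood of this finite path has positive probability, which proves the claim.

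By Lemma 3 we can choose $y$ with $h(y)>0$. Restart the queue at time $n_*$, and apply (19) with $j=0$. Its constant does not depend on the starting time. The restarted queue therefore has $H_\infty\ge h(y_{n_*})-Cn_*^{-1/80}$, which is positive near $y$ for large $n_*$. By the Markov property and Fatou's lemma, $H>0$.

If $a<1/2$, choose instead $y=(x,0)$ with $x$ large. Lemma 2(d), and (20) for the restarted queue with $j=0$, give $Q_\infty>0$.

Now let $z>0$, with any initial state. With positive probability, the increments stay close to $-d$ until $\theta<-2d$, and the task is postponed in every free slot on the way. This takes finitely many steps because the harmonic series diverges. One further increment close to $d$ gives $V>0$ and $\theta<0$, and the preceding argument applies.

(b) For $z=0$, no reflection occurs before $\mathcal T$. So, for $n+1<\mathcal T$, rule (1) gives the exact identity

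$$\frac{V_{n+1}}{n+1}-\theta_{n+1}=\frac{V_n}n-\theta_n-\frac{V_{n+1}}{n(n+1)}. \tag{21}$$

The quantity $V_n/n-\theta_n$ thus decreases while the task is pending. It has the sign of $x_n-b_n$. If it starts at or below zero, Lemma 3 gives $h(y_{n_j})=0$ on $\{\mathcal T>n_j\}$. Then every $H_j$ vanishes, and so does $H$.

(c) A first increment slightly larger than $-V_{n_0}$ leads to $V>0$ and $\theta<0$. Now apply (a). ∎

Identity (21) explains the role of procrastination. While the individual is busy, $\theta_n-V_n/n$ can only increase, and once it is nonnegative the amplitude of the power law is zero. It can decrease only in a free slot, and the target task survives such a slot only if it is postponed.

## VI. Distribution of the feedback strength leading to the density exponent one

Consider a population that shares the family $\mu_\theta$, the time $n_0$ and the probability $z$, but in which the gain and the initial state vary. Individuals with $a$ close to $1/2$ then dominate at long times.

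**Theorem 3.** *Assume (A1)–(A3) and (S), and that $\theta\mapsto\mu_\theta$ is continuous in total variation. Let $a=g\gamma$ have a bounded density $f$ with compact support in $(0,\infty)$, continuous and positive at $1/2$. Let $(V_{n_0},\theta_{n_0})$ be bounded and independent of $a$. Suppose that $z>0$, or that $\beta(\theta_{n_0})>0$ with positive probability. Then there is $C_*\in(0,\infty)$ such that, for every $K>1$, the population probabilities satisfy*

$$\Pr\{n<\mathcal T\le Kn\}\sim\frac{C_*\log K}{(\log n)^{5/2}},\qquad\Pr\{n<\mathcal T<\infty\}\sim\frac{2C_*}{3(\log n)^{3/2}} .$$

*Proof.* Fix the initial state, and let $\Phi_a(n)$ be the probability of $\{n<\mathcal T\le Kn\}$ for an individual of strength $a$. By (18) with $j=0$ and Lemma 2(a), $\Phi_a(n)\le Cr(s)$ uniformly over the population.

We first check that $\Phi_a(n)/\rho(s)$ converges jointly, as $n\to\infty$ and $a\to1/2$, to the value $H_\infty^*$ of $H_\infty$ at $a=1/2$. Since (18) is uniform in $a$, it suffices to prove the corresponding convergence of $G_j/\rho(s)$ for each fixed $j$.

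By induction on their number, the joint law of the increments up to $n_j$ is continuous in $g$ in total variation. Given these increments and the procrastination decisions, the event $\{\mathcal T>n_j\}$ does not depend on $g$, and $y_{n_j}$ is continuous in $g$. Lemma 3 and (9) now give the convergence. Uniform integrability comes from Lemma 2(a) and (12).

Substitute $a=\frac12+\frac v{2s}$. Then $e^{2\lambda s}=e^v$ and $A(s)=s(e^v-1)/v$, so that

$$s^{3/2}r(s)\le k(v):=e^v\Big(\frac v{e^v-1}\Big)^{3/2}.$$

For fixed $v$, the left side tends to $k(v)$, and $\rho(s)/r(s)\to\log K$ by (9). The function $k$ is integrable on $\mathbb R$. Dominated convergence gives

$$s^{5/2}\int\Phi_a(n)f(a)\,da\longrightarrow\tfrac12\,f(\tfrac12)\,H^*_\infty\,\log K\int_{-\infty}^{\infty}k(v)\,dv .$$

The uniform bound allows us to average over the initial state. The mean of $H_\infty^*$ is positive by Theorem 2(a). Since $s\sim\log n$, the first formula follows. Summing over geometric bins gives the second. ∎

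A histogram with logarithmic bins thus shows a density proportional to $1/(t\log^{5/2}t)$. Up to the logarithmic factor, this is the $1/t$ class of [1,2]. For comparison, a regular distribution of frozen deficits gives the density $1/t^2$ [5].

## VII. Concluding remarks

With a frozen deficit, an individual has a power law only at the single value $\beta=0$. Under rule (1) and conditions (A1)–(A3) and (S), every initially overloaded individual has the tail (2) with a positive amplitude. The transition to tasks that may never be completed persists, but it is now controlled by the feedback strength and occurs at $a=1/2$.

The exponent also has a statistical meaning. For $a>1/2$, the classical central limit theorem for stochastic approximation [17] gives $\sqrt n\,\beta(\theta_n)$ the asymptotic variance $a^2\sigma^2/(2a-1)$. In terms of the exponent of Theorem 1, this variance is

$$\sigma^2\,\frac{(2\alpha+1)^2}{8\alpha},$$

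which is smallest exactly at $\alpha=1/2$. In this regime, the canonical density $1/t^{3/2}$ is therefore that of an individual who uses the most efficient gain. Weaker feedback gives $\alpha<1/2$, and stronger feedback gives $\alpha>1/2$.

These results concern times much longer than the age $n_0$ of the learning process, and logarithmic bins rather than single slots. They rely on a gain proportional to $1/n$, as in a running average, and do not cover an individual who forgets at a constant rate. We have not fitted the model to data. The relation above, between the spread of deficits and the waiting time exponent, offers one way to test it.

## References

[1] A.-L. Barabási, Nature 435, 207 (2005).

[2] A. Vázquez, J. G. Oliveira, Z. Dezső, K.-I. Goh, I. Kondor and A.-L. Barabási, Phys. Rev. E 73, 036127 (2006).

[3] G. Grinstein and R. Linsker, Phys. Rev. Lett. 97, 130201 (2006); Phys. Rev. E 77, 012101 (2008).

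[4] T. Maillart, D. Sornette, S. Frei, T. Duebendorfer and A. Saichev, Quantification of deviations from rationality with heavy tails in human dynamics, Phys. Rev. E 83, 056101 (2011); arXiv:1007.4104.

[5] A. Saichev and D. Sornette, Effects of diversity and procrastination in priority queuing theory: the different power law regimes, Phys. Rev. E 81, 016108 (2010); arXiv:0908.2681.

[6] H. Robbins and S. Monro, Ann. Math. Statist. 22, 400 (1951).

[7] N. Masuda, J. S. Kim and B. Kahng, Phys. Rev. E 79, 036106 (2009).

[8] H.-H. Jo, R. K. Pan and K. Kaski, Time-varying priority queuing models for human dynamics, arXiv:1109.5990.

[9] A. Vazquez, Absorbing phase transition in a queueing model of coupled adaptive agents, arXiv:2608.14398.

[10] S. Asmussen, C. Constantinescu and J. Thøgersen, On the risk of credibility premium rules, Scand. Actuar. J. 2021 (10), 866.

[11] J. Bertoin, Counting the zeros of an elephant random walk, arXiv:2105.09569.

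[12] T. Jeulin and M. Yor, Filtration des ponts browniens et équations différentielles stochastiques linéaires, Séminaire de Probabilités XXIV, Lecture Notes in Math. 1426, 227 (Springer, 1990).

[13] D. Denisov and V. Wachtel, Exit times for integrated random walks, Ann. Inst. H. Poincaré Probab. Statist. 51, 167 (2015).

[14] D. Denisov, A. Sakhanenko and V. Wachtel, First-passage times for random walks with nonidentically distributed increments, Ann. Probab. 46, 3313 (2018); arXiv:1611.00493.

[15] D. Williams, Decomposing the Brownian path, Bull. Amer. Math. Soc. 76, 871 (1970).

[16] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application* (Academic Press, 1980).

[17] J. Sacks, Ann. Math. Statist. 29, 373 (1958).
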